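\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\ub}[1]{\overline{#1}}
\newcommand{\geo}[1]{\mathtt{#1}}

\title{A one-triangle proof of Bingane's bounds on the perimeter and the width of convex small polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polygons of diameter one are called small. For $n=2^s\ge 8$, Bingane found a convex small $n$-gon whose perimeter and width fall short of the classical upper bounds by about $\pi^7/(32n^6)$ and $\pi^4/(8n^4)$. We give a short geometric proof of his theorem, exact formulas included. The polygon is obtained from the regular $n$-gon by sliding every second main diagonal along itself, and its measurements are read from a single triangle. No coordinates, trigonometric summation, or closing equation are needed, and the proof applies to every multiple $n$ of~$4$.
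\end{abstract}

\section{Introduction}
Call a polygon \emph{small} when the greatest distance between two of its vertices is~$1$. For a convex polygon $\geo{P}$, write $L(\geo{P})$ for the perimeter and $W(\geo{P})$ for the \emph{width}, which is the least distance between two parallel lines enclosing $\geo{P}$. How large can these quantities be for a convex small $n$-gon? The work of Reinhardt~\cite{reinhardt}, Datta~\cite{datta}, and Bezdek and Fodor~\cite{bezdek} shows that
\begin{itemize}
\item the perimeter is at most $\ub{L}_n:=2n\sin\frac{\pi}{2n}$;
\item the width is at most $\ub{W}_n:=\cos\frac{\pi}{2n}$;
\item each bound is attained exactly when $n$ is not a power of $2$.
\end{itemize}

Bingane~\cite[Theorem~1]{bingane} showed that both bounds are nearly attained when $n=2^s$ and $s\ge3$. Our purpose is to give a simpler proof of his theorem. We state it for all multiples of $4$, since the proof uses nothing else about $n$.

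\begin{theorem}\label{thm:Bn}
Let $n$ be a positive multiple of $4$, for instance $n=2^s$ with $s\ge 3$. Some convex small $n$-gon $\geo{B}_n$ has
\[
\begin{aligned}
L(\geo{B}_n) &= 2n \sin \frac{\pi}{2n} \cos \left(\frac{\pi}{2n}-\frac{1}{2}\arcsin\left(\frac{1}{2}\sin \frac{2\pi}{n}\right)\right),\\
W(\geo{B}_n) &= \cos \left(\frac{\pi}{n} - \frac{1}{2}\arcsin\left(\frac{1}{2}\sin \frac{2\pi}{n}\right)\right).
\end{aligned}
\]
Consequently,
\[
\ub{L}_n - L(\geo{B}_n) = \frac{\pi^7}{32n^6} + O\left(\frac{1}{n^8}\right),\qquad
\ub{W}_n - W(\geo{B}_n) = \frac{\pi^4}{8n^4} + O\left(\frac{1}{n^6}\right).
\]
\end{theorem}

Section~\ref{sec:known} reviews earlier work and identifies the ideas we borrow. Section~\ref{sec:proof} contains the proof, which depends on none of the cited results. Section~\ref{sec:conclusion} sums up.

\section{Earlier work on perimeters and widths}\label{sec:known}
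\subsection{Optimal polygons}
Few optima are known when $n$ is a power of $2$. The largest perimeter was determined by Tamvakis~\cite{tamvakis} for $n=4$ and by Audet, Hansen, and Messine~\cite{ahm} for $n=8$. A recent preprint of Guo and Luo~\cite{guo} gives computer-assisted solutions for $n=16,32,64$. The largest width was determined in~\cite{bezdek} for $n=4$ and by Audet, Hansen, Messine, and Ninin~\cite{ahmn} for $n=8$.

\subsection{Constructions giving lower bounds}
The proof in~\cite{bingane} begins with a graph of unit distances proposed by Mossinghoff~\cite{mossinghoff}. It describes the polygon by $n/4+1$ angles, gives them the alternating values $\pi/n\pm\beta$, and finds the coordinates of the vertices by evaluating alternating trigonometric sums. The parameter $\beta$ is then determined by the equation which says that the polygon closes. Convexity, unit diameter, and the expression for the width are asserted there without separate arguments.

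Sharper bounds for $s\ge4$ were later obtained from other polygons by Bingane~\cite{bingane2} and by Xue, Lian, Wang, and Zhang~\cite{xue}, again by summing along a chain of unit segments and solving a closing equation. Another approach, used by Mulansky and Potschka~\cite{mulansky} and in~\cite[Lemma~3.1]{guo}, recovers $\geo{P}$ from its difference body $\geo{P}-\geo{P}$. The theory of Minkowski sums then yields convexity and the diameter, but one must still check that a signed sum of $n$ edge vectors vanishes.

We start from a fact that Bingane deduces from his coordinates after proving his theorem: the pendant edges of his graph of unit distances are concurrent~\cite[Proposition~1]{bingane}. We reverse the order and \emph{define} the polygon by concurrent unit segments, so that it closes automatically. The device of sliding diagonals of a regular polygon is not new. Sothanaphan~\cite{sothanaphan} applies it to Erd\H{o}s's problem on products of distances, and credits it to discussions on the Erd\H{o}s problems website. The zigzag of three unit segments in Figure~\ref{fig} also occurs in~\cite{xue}. What we add is that a single triangle fixes the length of the slide and gives convexity, the diameter, the perimeter, and the width in a few lines each.

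\section{Proof of Theorem~\ref{thm:Bn}}\label{sec:proof}
Put $\theta:=2\pi/n\le\pi/2$. Let $\Delta$ be the triangle with a side of length $1$ opposite an angle $\pi-\theta$, and a second side of length $1/2$. Its third side $r$ satisfies $1/2<r<1$, by the triangle inequality and because $\pi-\theta$ is the largest angle. Let $\alpha>\gamma$ be the angles opposite the sides $r$ and $1/2$. The angle sum and the laws of sines and cosines give
\begin{equation}\label{eq:triangle}
\alpha+\gamma=\theta,\qquad
\gamma=\arcsin\left(\tfrac12\sin\theta\right),\qquad
\tfrac14+r^2+r\cos\theta=1.
\end{equation}

\paragraph{Construction.}
The regular small $n$-gon has $n/2$ diagonals of length $1$ through its center $u$, and $n/2$ is even. Slide every second one along its own line, in either direction, until $u$ divides it into parts $r$ and $1-r$. Leave the others fixed. Let $\geo{B}_n$ be the simple polygon joining the $n$ endpoints in their order around $u$.

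\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=5.5]
\draw[dashed] (0.5,0) -- (0.4114,0.4114) -- (0,0.5) -- (-0.4114,0.4114) -- (-0.5,0) -- (-0.2957,-0.2957) -- (0,-0.5) -- (0.2957,-0.2957) -- cycle;
\fill[gray!20] (0,0) -- (-0.5,0) -- (0.4114,0.4114) -- cycle;
\draw[gray] (0,-0.5) -- (0,0.5);
\draw[gray] (-0.4114,0.4114) -- (0.2957,-0.2957);
\draw[very thick,line join=round] (0.5,0) node[right]{$a$} -- (-0.5,0) node[left]{$a'$} -- (0.4114,0.4114) node[above right]{$b$} -- (-0.2957,-0.2957) node[below left]{$b'$};
\draw (-0.3,0) arc (0:24.3:0.2);
\node at (-0.246,0.054) {$\alpha$};
\draw (0.2291,0.3291) arc (204.3:225:0.2);
\node at (0.1975,0.2636) {$\gamma$};
\fill (0,0) circle (0.009);
\node at (0.1,-0.04) {$u$};
\end{tikzpicture}
\caption{The octagon $\geo{B}_8$ (dashed). All solid segments have length $1$, and the shaded triangle is a copy of $\Delta$.}
\label{fig}
\end{figure}

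The sides of $\geo{B}_n$ form $n/2$ opposite pairs. Each pair can be written $ab$, $a'b'$, where $aa'$ is a fixed diagonal, $bb'$ is a moved one, and $|ub|=r$; see Figure~\ref{fig}. Since $|ua'|=1/2$ and $\angle a'ub=\pi-\theta$, the triangle $a'ub$ is congruent to $\Delta$. Hence
\[
|aa'|=|a'b|=|bb'|=1,\qquad \angle aa'b=\alpha,\qquad \angle a'bb'=\gamma.
\]
The triangles $aa'b$ and $a'bb'$ show the following.
\begin{itemize}
\item[$(*)$] \emph{Each side of $\geo{B}_n$ is the base of an isosceles triangle with unit legs, whose apex is a vertex of $\geo{B}_n$ and one of whose legs passes through $u$. The apex angle is $\alpha$ for half of the sides and $\gamma$ for the other half.}
\end{itemize}

\paragraph{Convexity.}
For a side $xy$, property $(*)$ shows that $\angle uxy$ and $\angle uyx$ are at most the base angle of an isosceles triangle, so they are acute. Each interior angle of $\geo{B}_n$ is the sum of two such angles and is therefore less than $\pi$. Thus $\geo{B}_n$ is a convex $n$-gon.

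\paragraph{Diameter.}
The two ends of each of our diagonals are at distance $1$. Let $x,y$ be ends of different diagonals. If $x$, say, is on a fixed one, then $|ux|=1/2$, $|uy|\le r$, and $\angle xuy\le\pi-\theta$. As $\cos\theta\ge0$, the law of cosines gives
\[
|xy|^2\le \tfrac14+r^2+r\cos\theta=1.
\]
If both diagonals were moved, then $n\ge8$, so $\cos2\theta\ge0$. Now $|ux|,|uy|\le r$ and $\angle xuy\le\pi-2\theta$, whence
\[
|xy|^2\le 2r^2+2r^2\cos2\theta=(2r\cos\theta)^2<1,
\]
because $r\cos\theta=\frac34-r^2<\frac12$ by~\eqref{eq:triangle}. Thus $\geo{B}_n$ is small.

\paragraph{Perimeter and width.}
A side $xy$ with apex angle $\varphi$ in $(*)$ has length $2\sin\frac\varphi2$. Every vertex lies in both unit disks centered at $x$ and $y$, and the points of this lens farthest from the line $xy$ are its two corners. The apex is one of these corners, so the height of $\geo{B}_n$ above $xy$ is exactly $\cos\frac\varphi2$.

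The width of a convex polygon is its least height above a side. (While two parallel supporting lines turn about the same two vertices, their distance is a positive sinusoid in the angle of rotation. It is concave, hence least at an end position, where one of the lines contains a side.) Since $\alpha>\gamma$, we obtain
\[
L(\geo{B}_n)=n\sin\frac\alpha2+n\sin\frac\gamma2
=2n\sin\frac{\alpha+\gamma}4\cos\frac{\alpha-\gamma}4,
\qquad
W(\geo{B}_n)=\cos\frac\alpha2.
\]
By~\eqref{eq:triangle}, these are the two formulas of the theorem.

\paragraph{Asymptotics.}
Put $t:=\pi/n$ and $\beta:=t-\gamma=\alpha-t$. From $\frac12\sin2t=t-\frac23t^3+O(t^5)$ and $\arcsin z=z+\frac16z^3+O(z^5)$, we get $\beta=\frac12t^3+O(t^5)$. Since $\ub{L}_n=\pi+O(t^2)$,
\[
\begin{aligned}
\ub{L}_n-L(\geo{B}_n)&=\ub{L}_n\left(1-\cos\frac\beta2\right)=\frac{\pi t^6}{32}+O(t^8),\\
\ub{W}_n-W(\geo{B}_n)&=\cos\frac t2-\cos\frac{t+\beta}2
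=2\sin\frac{2t+\beta}4\sin\frac\beta4=\frac{t^4}8+O(t^6).
\end{aligned}
\]
Theorem~\ref{thm:Bn} follows.\qed

\bigskip
Bingane's own polygon is the case in which one fixed diagonal is horizontal and all the slides go upward. The proof allows any directions, which gives the second part of the next proposition. The first part extends~\cite[Proposition~2]{bingane}.

\begin{proposition}
Let $n$ be a positive multiple of $4$.
\begin{enumerate}
\item For every choice of sliding directions, $\geo{B}_n$ has area $\frac n8\sin\frac{2\pi}n$.
\item At least $2^{n/4}/(2n)$ pairwise noncongruent polygons satisfy Theorem~\ref{thm:Bn}.
\end{enumerate}
\end{proposition}
\begin{proof}
For each of the $n/2$ pairs of opposite sides, the triangles $uab$ and $ua'b'$ have total area $\frac14r\sin\theta+\frac14(1-r)\sin\theta=\frac14\sin\theta$. This proves the first part.

The longer sides of $\geo{B}_n$ are exactly those with an endpoint at distance $r$ from $u$. The $2^{n/4}$ choices of directions therefore give distinct lists of side lengths, read counterclockwise from a given unmoved vertex. Congruent polygons have the same list up to cyclic shift and reversal, so each congruence class arises from at most $2n$ choices.
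\end{proof}

\section{Conclusion}\label{sec:conclusion}
Bingane's polygon is a regular polygon with every second main diagonal displaced along itself. With this description, solving the triangle $\Delta$ replaces the coordinate recursion, the trigonometric sums, and the closing equation of the original argument. The same triangle supplies proofs of convexity, unit diameter, and the width formula. The bounds themselves are those of~\cite{bingane}, and the proof requires neither an axis of symmetry nor that $n$ be a power of $2$.

\end{document}
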